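# On Proving Recovery from State-Space Abstractions by Replacing One CPT at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging states of nodes in a Bayesian network usually changes the answers to queries. Huang and Darwiche showed that a polytree can still answer a query exactly if the merged nodes are unobserved ancestors of the query node and the Conditional Probability Tables (CPTs) may depend on the evidence. We give a short proof of their theorem in full generality. We pass from the original network to the abstracted one by replacing CPTs one at a time, moving away from the query node. Every replacement preserves the query for the same reason, which is the definition of conditional probability. The proof needs no message passing, d-separation or positivity assumption on the CPTs. It also shows that the probability of evidence is preserved.

## 1. Introduction

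A Bayesian network (BN) can be made smaller by merging states of its nodes, an operation known as state-space abstraction (Chang & Fung, 1990; Wellman & Liu, 1994). The merged variables need not satisfy the independencies of the original graph, so in general no choice of CPTs reproduces their distribution; see (Hoessly, 2024) for conditions under which one does. Huang & Darwiche (2021) asked only that a single query be preserved, and they let the CPTs depend on the evidence, as they do in Testing Bayesian Networks (Choi et al., 2019). Their main result, Theorem 3 of that paper, says that a particular assignment of CPTs achieves this for polytrees.

We reprove this result. The assignment is phrased in the notation of Pearl's polytree algorithm (Pearl, 1988), which invites a comparison of the messages passed in the two networks. Such a comparison must track two kinds of messages over two state spaces. It must also treat the child of a node that leads to the query differently from the other children.

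Two observations let us avoid this work. First, the abstracted network can be simulated on the original states, by CPTs that see only the merged states of their parents. We can therefore mix old and new CPTs in one network and replace them one at a time. Second, if the replacements move away from the query node, each of them changes only information that the rest of the network has already stopped reading. The whole proof consists of one lemma about trees and one calculation.¹

The ingredients have precedents. Replacing one factor at a time is the method of (Lindeberg, 1922), also known as a hybrid argument. The linearity of a BN's probabilities in each CPT is the basis of (Darwiche, 2003). Derman & Strauch (1966) preserved the marginals of a controlled process by replacing its decision rule with conditional probabilities given less information. Evidence-dependent averages of CPTs were used for edge deletion in (Choi et al., 2005). The assignment of CPTs and the theorem are due to Huang & Darwiche (2021), and our contribution is the proof.

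Section 2 fixes notation and Section 3 states the theorem. Section 4 sets up the replacements and works through an example, and Section 5 concludes. Complete proofs are in Appendix A.

¹ The original proof is in the supplement to (Huang & Darwiche, 2021), which was not available to us, and we know of no other proof. Our claim of simplicity thus rests on how little the present argument needs, and not on a line-by-line comparison.

## 2. Bayesian Networks and State-Space Abstractions

Variables $X$ have finitely many states $x$, and sets of variables $\mathbf X$ have instantiations $\mathbf x$. A BN attaches a CPT $\theta(x|\mathbf u)$ to each node $X$ of a directed acyclic graph, where $\mathbf U$ denotes the parents of $X$. Its distribution $Pr$ is the product of the CPTs. The graph is a *polytree* if it has no undirected cycle, so that paths between nodes are unique. A node does not count as its own ancestor.

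A set of nodes is *ancestral* if it contains the parents of all its members. We need only one fact about BNs: *the marginal on an ancestral set is the product of the CPTs in that set.* To see this, sum out the other nodes, children before parents.

An *abstraction* $\mathsf a$ partitions the states of certain nodes, called *abstracted*, into *superstates*. We write $x^{\mathsf a}$ for the superstate containing $x$, with $x^{\mathsf a}=x$ if $X$ is not abstracted, and similarly $\mathbf u^{\mathsf a}$ for instantiations. Under a distribution on the original states, $x^{\mathsf a}$ stands for the event $X\in x^{\mathsf a}$. We call a node *testing* if it has an abstracted parent, since these are the nodes whose CPTs will depend on evidence.

## 3. The Evidence-Based Policy

Fix a polytree BN, a query node $Q$ and evidence $\mathbf e$ on variables $\mathbf E$, with $Pr(\mathbf e)>0$. Assume that every abstracted node is an ancestor of $Q$ and lies outside $\mathbf E$. The next three definitions restate Definitions 5–8 of (Huang & Darwiche, 2021).

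**Definition 1.** *The '$Q$-child' of an ancestor $U$ of $Q$ is the node that follows $U$ on the directed path to $Q$. A '$Q$-ordering' is a total order $\pi$ of the nodes in which the $Q$-child of each such $U$ is last among the children of $U$.*

Fix any $Q$-ordering $\pi$. We will use the following observation.

$(\ast)$ *If two parents of $X$ are ancestors of $Q$, then $X$ is the $Q$-child of both.*

Indeed, the directed paths from these parents $U,U'$ to $Q$ together connect $U$ with $U'$. They must therefore contain the unique path $U\to X\leftarrow U'$.

**Definition 2.** *Let $X$ be a testing node with abstracted parent $U$. The 'later siblings' of $X$ are the children $Y$ of $U$ with $\pi(Y)>\pi(X)$. Delete the edges into $X$ and the edges from $U$ to the later siblings. Let $\mathbf S_X$ consist of the parents of $X$ and all nodes still connected to one of them, and let $\mathbf e^\pi_X$ be the part of $\mathbf e$ on $\mathbf S_X$.*

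The choice of $U$ does not matter: by $(\ast)$, a node with several abstracted parents has no later siblings through any of them. In Pearl's notation, $\mathbf e^\pi_X$ is the evidence $\mathbf e^+_X$ on the parents' side of $X$, less the evidence $\mathbf e^-_{UY}$ on the $Y$-side of $U\to Y$ for each later sibling $Y$.²

**Definition 3.** *The 'abstracted BN' has the same graph, has superstates as its states, and has the CPTs*

$$
\theta^{\mathsf a}(x^{\mathsf a}|\mathbf u^{\mathsf a})=
\begin{cases}
Pr(x^{\mathsf a}\mid \mathbf u^{\mathsf a},\mathbf e^\pi_X) & \text{if } X \text{ is testing},\\[2pt]
Pr(x^{\mathsf a}\mid \mathbf u)=\sum_{x\in x^{\mathsf a}}\theta(x|\mathbf u) & \text{otherwise.}
\end{cases}
$$

*Its distribution is denoted $Pr^{\mathsf a}$.*

If the conditioning event has probability zero, we allow any distribution in the first case and use the displayed sum in the second. We can now state the theorem of Huang and Darwiche, in a slightly stronger form.

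**Theorem 1.** *In a polytree BN, let every abstracted node be an ancestor of $Q$ that is not in $\mathbf E$. Then, for every $Q$-ordering and every state $q$,*

$$Pr^{\mathsf a}(q,\mathbf e)=Pr(q,\mathbf e).$$

*In particular, $Pr^{\mathsf a}(\mathbf e)=Pr(\mathbf e)$ and $Pr^{\mathsf a}(Q|\mathbf e)=Pr(Q|\mathbf e)$.*

² Huang and Darwiche describe $\mathbf e^+_X$ as the evidence on non-descendants of $X$. Read literally, this adds evidence on those non-descendants that cannot reach a parent of $X$ by an undirected path avoiding $X$. Both readings give the same CPTs. The added nodes form an ancestral set disjoint from the ancestral set $\mathbf S_X\cup\{X\}$ (see Lemma 1), so the two sets are independent by the fact in Section 2.

## 4. Recovery as a Sequence of CPT Replacements

We first express the policy on the original states.

**Definition 4.** *The 'coarse CPT' of a testing node $X$ assigns to each parent instantiation $\mathbf u$ the distribution $\theta'(x|\mathbf u^{\mathsf a})=Pr(x\mid\mathbf u^{\mathsf a},\mathbf e^\pi_X)$.*

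If the conditioning event has probability zero, we instead spread $\theta^{\mathsf a}(x^{\mathsf a}|\mathbf u^{\mathsf a})$ evenly over the states in $x^{\mathsf a}$. In either case, summing $\theta'$ over $x\in x^{\mathsf a}$ gives $\theta^{\mathsf a}$, and

$$
Pr(\mathbf u^{\mathsf a},\mathbf e^\pi_X)\,\theta'(x|\mathbf u^{\mathsf a})=Pr(x,\mathbf u^{\mathsf a},\mathbf e^\pi_X). \tag{1}
$$

We next choose the order in which coarse CPTs replace the original ones. By $(\ast)$, the parents of a testing node $X$ that are ancestors of $Q$ are all at the same distance from $Q$. Call this distance $d(X)$.

**Definition 5.** *The 'replacement order' lists the testing nodes by increasing $d$, breaking ties by decreasing $\pi$.*

The following lemma contains everything we need to know about the graph.

**Lemma 1.** *Let $X$ be a testing node.*

*(a) The set $\mathbf S_X$ is ancestral and excludes $X$, its later siblings and $Q$. Every edge leaving $\mathbf S_X$ goes from a parent of $X$ to $X$ or to a later sibling.*

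*(b) In the replacement order, $X$ comes after its later siblings and before every testing node in $\mathbf S_X$.*

When the turn of $X$ comes, then, the nodes in $\mathbf S_X$ still have their original CPTs. The nodes outside $\mathbf S_X\cup\{X\}$ see that set only through $x$ and $\mathbf u^{\mathsf a}$. Equation 1 says that the replacement does not change the joint probability of these values with the evidence on $\mathbf S_X$, so it does not change the probability of $q,\mathbf e$. Appendix A writes this out.

As an illustration, take the network $E\leftarrow R\to Q$ of (Huang & Darwiche, 2021), with evidence $e$ and with states $r_2,r_3$ merged. The prior on $R$ is $(0.2,\,0.3,\,0.5)$ and the replacement order is $Q,E$.

| CPTs replaced | Probability of $e$ given $r_1,r_2,r_3$ | Probability of $q$ given $r_1,r_2,r_3$ | Probability of $q,e$ |
|---|---|---|---|
| none | 0.2, 0.5, 0.7 | 0.6, 0.1, 0.9 | 0.354 |
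| $Q$ | 0.2, 0.5, 0.7 | 0.6, 0.66, 0.66 | 0.354 |
| $Q$ and $E$ | 0.2, 0.625, 0.625 | 0.6, 0.66, 0.66 | 0.354 |

In the last row neither child distinguishes $r_2$ from $r_3$, so these states can be merged. The order matters: replacing only the CPT of $E$ gives $0.324$, because $Q$ still distinguishes the two states.

## 5. Conclusion

We proved the recovery theorem of Huang and Darwiche by applying Equation 1 once at each testing node. The proof also explains their definitions. The selection evidence of a node lies in an ancestral set that meets the rest of the network only at the node's parents. Placing each $Q$-child last keeps the query outside this set. The polytree assumption serves only to supply sets and an order with the properties in Lemma 1.

## A. Proofs

**Proof of Lemma 1.** Let $U$ be an abstracted parent of $X$.

(a) Only an edge deleted in Definition 2 can have exactly one end in $\mathbf S_X$. The tails of the deleted edges are parents of $X$, so they lie in $\mathbf S_X$. Their heads are $X$ and its later siblings $Y$. These lie outside $\mathbf S_X$, because the unique path to a head from a parent $W$ of $X$ is $W\to X$, $U\to Y$ or $W\to X\leftarrow U\to Y$, and it has been deleted. Hence no edge enters $\mathbf S_X$, so this set is ancestral, and the edges leaving it are as claimed.

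Since $\pi$ is a $Q$-ordering, the $Q$-child of $U$ is one of the heads. The node $Q$ is this child or a descendant of it, so $Q$ also lies outside the ancestral set $\mathbf S_X$.

(b) A later sibling is a child of $U$. It is therefore testing, with the same $d$ as $X$ and a larger $\pi$, so it precedes $X$.

Now let $Z\in\mathbf S_X$ have an abstracted parent $V$. By (a), the directed path from $V$ to $Q$ starts in $\mathbf S_X$ and leaves it at a parent $W$ of $X$. If $V\ne W$, then $d(Z)>d(X)$. If $V=W$, then $d(Z)=d(X)$, and $\pi(Z)<\pi(X)$ because $\mathbf S_X$ excludes $X$ and its later siblings. Either way, $Z$ follows $X$. ∎

**Proof of Theorem 1.** Start with the original BN and give the testing nodes their coarse CPTs, one at a time, in the replacement order. We claim that no step changes the probability of $q,\mathbf e$.

Consider the step at node $X$, with parents $\mathbf U$, and let $P$ be the distribution either just before or just after it. Multiply the CPTs of the nodes outside $\mathbf S_X\cup\{X\}$, and sum over the instantiations of those nodes that agree with $q,\mathbf e$. By Lemma 1(a), the only such CPTs that mention $\mathbf S_X$ belong to later siblings of $X$, and they mention it only through $\mathbf U$. By Lemma 1(b), these CPTs are already coarse. The sum is therefore a function $g(x,\mathbf u^{\mathsf a})$, and it is the same before and after the step. Since $\mathbf S_X\cup\{X\}$ is ancestral and $Q\notin\mathbf S_X$,

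$$
P(q,\mathbf e)=\sum_{x,\,\mathbf u^{\mathsf a}}P(x,\mathbf u^{\mathsf a},\mathbf e^\pi_X)\;g(x,\mathbf u^{\mathsf a}), \tag{2}
$$

where $x$ ranges over the states of $X$ that agree with $q,\mathbf e$.

By Lemma 1(b), the ancestral set $\mathbf S_X$ still has its original CPTs. So the first factor in Equation 2 equals $Pr(x,\mathbf u^{\mathsf a},\mathbf e^\pi_X)$ before the step and $Pr(\mathbf u^{\mathsf a},\mathbf e^\pi_X)\,\theta'(x|\mathbf u^{\mathsf a})$ after it. These are equal by Equation 1, which proves the claim.

Let $Pr'$ be the final distribution, and write $\theta'=\theta$ at non-testing nodes. Every CPT now sees its parents only through their superstates. Hence, for any instantiation $\mathbf v^{\mathsf a}$ of all nodes by superstates,

$$
Pr'(\mathbf v^{\mathsf a})=\sum_{\mathbf v\in\mathbf v^{\mathsf a}}\prod_X\theta'(x|\mathbf u^{\mathsf a})=\prod_X\sum_{x\in x^{\mathsf a}}\theta'(x|\mathbf u^{\mathsf a})=Pr^{\mathsf a}(\mathbf v^{\mathsf a}).
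$$

As $Q$ and $\mathbf E$ are not abstracted, $Pr^{\mathsf a}(q,\mathbf e)=Pr'(q,\mathbf e)=Pr(q,\mathbf e)$. Summing over $q$ gives $Pr^{\mathsf a}(\mathbf e)=Pr(\mathbf e)>0$, and dividing gives $Pr^{\mathsf a}(Q|\mathbf e)=Pr(Q|\mathbf e)$. ∎

## References

Chang, K. and Fung, R. M. Refinement and coarsening of Bayesian networks. In *UAI*, pp. 435–446, 1990.

Choi, A., Chan, H., and Darwiche, A. On Bayesian network approximation by edge deletion. In *UAI*, 2005. arXiv:1207.1370.

Choi, A., Wang, R., and Darwiche, A. On the relative expressiveness of Bayesian and neural networks. *International Journal of Approximate Reasoning*, 113:303–323, 2019.

Darwiche, A. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3):280–305, 2003.

Derman, C. and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.

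Hoessly, L. Reductions of discrete Bayesian networks via lumping. arXiv:2402.05513, 2024.

Huang, H. and Darwiche, A. On recovering from modeling errors using Testing Bayesian Networks. In *ICML*, PMLR 139, pp. 4402–4411, 2021.

Lindeberg, J. W. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

Wellman, M. P. and Liu, C.-L. State-space abstraction for anytime evaluation of probabilistic networks. In *UAI*, pp. 567–574, 1994.
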